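\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cost}{cost}

\begin{document}
\title{Move the Model or Move the Data: Fundamental Limits of Split Federated Fine-Tuning Over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split federated fine-tuning keeps the frozen encoder of a foundation model at an edge server and the training data on edge devices, in the hope that neither has to cross the network. Existing analyses bound the convergence of particular algorithms. This paper determines what the architecture itself can guarantee. We consider encoders with an incompressible part, and protocols with any interaction, coding and computation. We prove that the Fisher information matrix collected by the server is, up to explicit small terms, at most that of a simple scheme: each device evaluates an emulator of the encoder on all its examples and uploads a subset of them in raw form. Every example in this subset costs its self-information, less a logarithmic term, both in uplink bits and in leakage. For some encoders with $S$-bit checkpoints, the bound persists when each device downloads $(1-o(1))S$ bits, whereas at $S$ bits a logarithmic uplink suffices. Below this threshold, pure differential privacy removes the benefit of the server's encoder, even for privacy parameters close to the min-entropy of an input. A matching protocol yields the local minimax risk, with its exact constant, as a function of leakage, uplink bits, or latency over fading channels. Its scheduling and bandwidth allocation policy is stationary, and is given in closed form for a shared adapter with personal heads.
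\end{abstract}

\section{Introduction}
Adapting a pre-trained foundation model to data held by edge devices meets two obstacles. The model is too large for the devices, and the data are too sensitive and too costly to upload. Low-rank adaptation (LoRA) \cite{lora} reduces the number of trained parameters, but every gradient still requires a pass through the frozen weights.

Wang, Zhou, Shi and Letaief \cite{source} address both obstacles by split learning \cite{gupta}. In their federated fine-tuning (FedFT) framework, the server holds the encoder and a shared adapter, the devices hold embeddings and personal heads, and intermediate results travel over a fading channel. They bound the convergence gap of a gradient method and use the bound to choose devices and bandwidths. Later work shortens the messages by temporal compression \cite{splitcom} or token selection \cite{token}. In parallel, attacks recover inputs from split messages \cite{tiger,fan}, and defenses modify the messages in response \cite{sap,jin}. See \cite{survey} for a survey. These studies concern particular message formats. They leave open the question behind the architecture: \emph{if the encoder stays at the server, can any protocol learn more, per bit sent or leaked, than one that uploads raw examples?}

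Existing converses do not settle this question. Distributed data processing inequalities \cite{braverman,barnes} bound statistical information by mutual information. They also hold when the devices know the encoder, so they cannot detect the cost of splitting. Bounds for vertically partitioned data \cite{hadar,auddy} assume that the parties' records are already aligned, whereas here the server does not know where to evaluate its encoder. Carlini \emph{et al.} \cite{carlini} prove distinguishing attacks on non-interactive data encodings.

The closest results come from communication complexity. Single-server private information retrieval \cite{pir} and asymmetric communication bounds \cite{mnsw,aip} show that a client must reveal or send much of its query unless the server sends a very long message. They are the qualitative ancestors of our result. Recently, Gopalan \emph{et al.} \cite{gopalan} used lifting techniques to study two-party estimation of a scalar mean to error $\epsilon$. For functions of discrepancy $2^{-\Theta(\lambda)}$, they prove that the two message lengths satisfy $(1+M_A/\lambda)(1+M_B/\lambda)=\Omega(\epsilon^{-2})$. They also show that two-way communication can beat sampling quadratically. The optimality of sampling therefore cannot be taken for granted.

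Three difficulties arise in FedFT. First, the downlink may be far longer than the uplink, and its total over all devices may exceed the model size. Second, a device may encode its examples jointly and reuse them over many rounds. Third, a device may predict part of the encoder's output, so that some learning needs no upload of examples. Our contributions are as follows.
\begin{itemize}
\item We prove a non-asymptotic converse for all interactive split protocols with incompressible encoders (Theorem~\ref{thm:conv}). It bounds the full Fisher information matrix and allows different tasks on different devices.
\item We construct $S$-bit encoders for which the converse holds up to a per-device downlink of $(1-o(1))S$ bits (Lemma~\ref{lem:ens}). This threshold is sharp. Below it, differentially private protocols gain essentially nothing from the encoder (Corollary~\ref{cor:dp}).
\item We give a matching protocol. It determines the accuracy--leakage and accuracy--uplink tradeoffs up to a factor $1+o(1)$ (Theorem~\ref{thm:risk}).
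\item We determine the accuracy--latency tradeoff under the rate model of \cite{source}, optimized jointly over learning algorithms, codes, device schedules and bandwidth allocations (Corollary~\ref{cor:air}).
\end{itemize}
The proof borrows the density-restoring partition and the accompanying pseudorandomness argument from query-to-communication lifting \cite{glmwz,gpw}. Related ideas appear in presampling \cite{cdgs} and in the moment method for extractors \cite{raz}. We turn these tools into an accounting of Fisher information and leakage that loses no constant factor.

Section~\ref{sec:model} describes the system, and Section~\ref{sec:prob} states the converse. Section~\ref{sec:meth} gives the optimal protocol, Section~\ref{sec:case} solves a case in closed form, and Section~\ref{sec:con} concludes. Proofs are in the Appendix. Throughout, $\log$ has base two and $\preceq$ is the positive semidefinite order.

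\section{System Model}\label{sec:model}
\subsection{Learning Model}
Let $\cX=\{0,1\}^d$ be the input space, $\cY$ a finite label set, $\cU=\cX\times\cY$, and $\cZ=\{0,1\}^p$. The server holds an encoder $\phi:\cX\to\cZ$. The devices know only its distribution $\mu$, called the \emph{ensemble}, under which each $\phi(x)$ is uniform on $\cZ$. In an \emph{$S$-bit ensemble}, $\phi$ is determined by a public architecture and a uniform $S$-bit checkpoint.

Device $k\in\{1,\ldots,K\}$ holds $n$ examples $\bm u_k=(u_{k,1},\ldots,u_{k,n})$, with inputs $\bm x_k$. Given $\phi$, all examples are independent, and an example $u=(x,y)$ of device $k$ has law
\[
P_k(x)\,W_{k,\theta}\big(y\mid x,\phi(x)\big).
\]
The unknown $\theta\in\mathbb R^D$ collects the adapter and the heads. The functions $P_k$ and $W_{k,\theta}$ are public, and $W_{k,\theta}$ may be nonlinear in $\theta$. Since $W_{k,\theta}$ depends freely on $x$, it can contain the embedding and every part of the model that a device can predict. The bits $z=\phi(x)$ represent the remainder, for instance the unpredictable part of the activations that enter the adapted layers.

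Averaging out this remainder gives the \emph{emulator}
\[
\bar W_{k,\theta}(y|x)=2^{-p}\sum_z W_{k,\theta}(y|x,z).
\]
Averaged over $\phi$, an example has law $\bar P_{k,\theta}(u)=P_k(x)\bar W_{k,\theta}(y|x)$. Given $u$, its encoder output has law $2^{-p}w_k(u,z)$, where $w_k=W_{k,\theta}/\bar W_{k,\theta}$. Suppressing $\theta$, define the scores
\[
s_k(u,z)=\nabla_\theta\ln W_{k,\theta}(y|x,z),\qquad \bar s_k(u)=\E[s_k\mid u]=\nabla_\theta\ln\bar W_{k,\theta}(y|x),\qquad \tilde s_k=s_k-\bar s_k .
\]
The Fisher information of one example decomposes as
\begin{equation}\label{eq:split}
H_k=\E[s_ks_k^\top]=\bar H_k+\E[R_k(u)],\qquad \bar H_k=\E[\bar s_k\bar s_k^\top],\qquad R_k(u)=\E[\tilde s_k\tilde s_k^\top\mid u].
\end{equation}
Thus $\bar H_k$ is available without the encoder, and $R_k(u)$ is what the encoder adds on the example $u$. Finally, let
\[
\ell_k(x)=\min\{\log(1/P_k(x)),\,d\}
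\]
be the description length of an input.

\subsection{Protocol Model}
A protocol has finitely many rounds of messages between the server and the devices. Message alphabets are finite but arbitrarily large. All parties have private coins and unlimited memory and computation. They also share a public random variable $\omega$, independent of the encoder and the data. Let $\pi_k$ be the exchange with device $k$ and $\pi=(\pi_1,\ldots,\pi_K)$.

The protocol has \emph{downlink $b$} if, for each $\omega$ and $k$, the whole sequence of messages sent to device $k$, including its timing, lies in a set of size at most $2^b$. For fixed $\omega$, grouping the conditional probabilities of the messages by sender gives
\begin{equation}\label{eq:rect}
\Pr(\pi\mid\phi,\bm u_1,\ldots,\bm u_K)=Q_0(\pi|\phi)\prod_{k=1}^K Q_k(\pi_k|\bm u_k),\qquad \sum_{\pi_k}Q_k(\pi_k|\bm u_k)\le 2^b .
\end{equation}
The inequality holds because $Q_k$ sums to one over the replies to each fixed downlink sequence.

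Let $F(\theta)$ be the Fisher information matrix of the server's view $(\phi,\omega,\pi)$. The \emph{leakage} of device $k$ is the mutual information
\[
L_k(\theta)=\mathsf I(\bm x_k;\pi\mid\phi,\omega),
\]
computed at the fixed parameter $\theta$. A device that sends $N_k$ bits has $L_k\le N_k$.

\subsection{Signal Model}
The uplink consists of $T$ unit-length slots with frequency division multiple access. The fading vectors $\bm h(t)$ are i.i.d.\ over slots, satisfy $0<\E|h_k|^2<\infty$, and are part of $\omega$. In slot $t$, device $k$ receives bandwidth $B_k(t)\ge0$, where $\sum_kB_k(t)\le B$. As in \cite{source}, it can then deliver
\[
r_k(t)=B_k(t)\log\Big(1+\frac{|h_k(t)|^2}{B_k(t)\sigma^2}\Big)
\]
bits. An unscheduled device has $B_k(t)=r_k(t)=0$. The allocation may depend on the server's entire view so far.

Our converse uses only one property of this channel: given that view, the message received from device $k$ in slot $t$ has mutual information at most $r_k(t)$ with $\bm u_k$. Let $\cC$ be the closure of the set of nonnegative vectors dominated by $(\E r_k)_k$ for some stationary allocation $B_k=B_k(\bm h)$. It is compact, and it is convex because $r_k$ is concave in $B_k$.

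\section{Problem Formulation}\label{sec:prob}
This section bounds the information that any protocol can collect, and then derives a design problem from the bound.

\subsection{Assumptions and Converse Results}
\begin{assumption}\label{as:reg}
Each $W_{k,\theta}$ is positive and continuously differentiable in $\theta$, with $\|s_k\|\le G$ and $w_k\le\kappa$. The inputs satisfy $\max_xP_k(x)\le2^{-d_0}$.
\end{assumption}

Some condition on the encoder is necessary, since an encoder with a short description can be downloaded. Ours says that averages of the encoder over widely spread inputs are almost never far from their typical values.

\begin{definition}\label{def:inc}
Let $1\le m\le n$. A law $\nu$ on $\cU^m$ is \emph{$\Lambda$-spread} if its tuples have distinct inputs and $\nu(\bm u_A=\bm v)\le\Lambda^{-|A|}$ for all $A\subseteq\{1,\ldots,m\}$ and all $\bm v$. A \emph{weight} is a function $f:\cU^m\times\cZ\to[0,2\kappa]$ with $2^{-p}\sum_zf(\bm u,z)=1$ for every $\bm u$. For such a law and weights $f_1,\ldots,f_m$, put
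\[
M(\phi)=\E_{\bm u\sim\nu}\prod_{i=1}^mf_i\big(\bm u,\phi(x_i)\big).
\]
Let $\Lambda,\beta$ be positive integers and $0<\delta\le1/2$. The ensemble is \emph{$(\Lambda,\delta,\beta)$-incompressible} if $\mu(|M-1|>\delta)\le2^{-\beta}$ for every such choice of $m,\nu,f_1,\ldots,f_m$.
\end{definition}

\begin{assumption}\label{as:inc}
The ensemble is $(\Lambda,\delta,\beta)$-incompressible with $n^2/\delta\le\Lambda\le2^{d_0}$, and the downlink satisfies
\[
b\le\beta-n\log\kappa-\log(n/\delta).
\]
\end{assumption}

\begin{lemma}\label{lem:ens}
(a) Suppose the values $\phi(x)$ are $\tau$-wise independent, with $\tau\ge4n$. Put $\Lambda_0=128|\cY|\kappa^2n^2\tau/\delta^2$. For every integer $\Lambda\ge2\Lambda_0$, the ensemble is $(\Lambda,\delta,\beta)$-incompressible with
$\beta=\lfloor(\tau/4)\log(\Lambda/\Lambda_0)\rfloor$.

(b) There is an absolute constant $C_0$ such that an $S$-bit $(\Lambda,\delta,\beta)$-incompressible ensemble exists with
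\[
\Lambda=\big\lceil2^{13}|\cY|\kappa^2n^2S/\delta^2\big\rceil,\qquad \beta=\Big\lfloor S-C_0\big(n\log|\cU|+p+\log(\kappa/\delta)\big)\Big\rfloor,
\]
whenever this $\beta$ is positive.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

For \emph{selection rules} $a=(a_1,\ldots,a_K)$, with $a_k:\cU\to[0,1]$, define
\begin{equation}\label{eq:J}
J_\theta(a)=n\sum_{k=1}^K\Big(\bar H_k+\E\big[a_k(u)R_k(u)\big]\Big).
\end{equation}
This counts the emulator's information on every example, and the encoder's additional information on examples selected with probability $a_k(u)$.

\begin{thm}\label{thm:conv}
Under Assumptions~\ref{as:reg} and~\ref{as:inc}, put $\gamma=\log(2\beta\Lambda)$. For every protocol and every $\theta$, there are selection rules $a$ such that
\begin{align}
F(\theta)&\preceq J_\theta(a)+144Kn^2G^2\delta\,\Id,\label{eq:fisher}\\
n\,\E\big[a_k(u)(\ell_k(x)-\gamma)\big]&\le L_k(\theta)+1+2\delta nd\qquad\text{for every }k.\label{eq:leak}
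\end{align}
\end{thm}
\begin{proof}See Appendix B.\end{proof}

Call a protocol \emph{$\varepsilon$-differentially private} if $Q_k(\pi_k|\bm u)\le e^\varepsilon Q_k(\pi_k|\bm u')$ for all $k,\omega,\pi_k$ and all datasets $\bm u,\bm u'$ that differ in one example.

\begin{cor}\label{cor:dp}
Under Assumptions~\ref{as:reg} and~\ref{as:inc}, every $\varepsilon$-differentially private protocol with $e^\varepsilon\le2^{d_0}/(4\Lambda)$ satisfies
\[
F(\theta)\preceq n\sum_k\bar H_k+145Kn^2G^2\delta\,\Id,
\]
however long its uplink is.
\end{cor}
\begin{proof}See Appendix C.\end{proof}

To interpret these bounds, fix $|\cY|$ and $\kappa$, and take the ensemble of Lemma~\ref{lem:ens}(b) with $\delta=S^{-3}$. Then $\gamma=O(\log S)$, and Assumption~\ref{as:inc} holds whenever $d_0>\gamma$ and $b\le S-O(nd+p+\log S)$. We draw four conclusions.
\begin{itemize}
\item \textbf{The encoder is paid for in whole examples.} Since $R_k\preceq G^2\Id$ and $\ell_k\ge d_0$,
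\[
F(\theta)\preceq n\sum_k\bar H_k+G^2\Big(\sum_k\frac{L_k+2}{d_0-\gamma}+\frac{144K}{S}\Big)\Id .
\]
Beyond the emulator, one leaked bit buys about $1/d_0$ of an example's information. The general inequality of \cite{barnes}, applied to a dataset, allows one bit to buy the information of order $n$ examples.

\item \textbf{The downlink threshold is sharp.} If $nd+p=o(S)$, the converse holds with $b=(1-o(1))S$ for each device, whatever $K$ is. At $b=S$, the devices can download the checkpoint, and $O(\log n)$ uplink bits per device give full accuracy (Theorem~\ref{thm:risk}(c)).

\item \textbf{Weak privacy is as costly as strong privacy.} Corollary~\ref{cor:dp} removes the encoder's contribution for all $\varepsilon\le(d_0-O(\log S))\ln2$.

\item \textbf{Efficient encoders are also affected.} Suppose $p\le d$. Let $\phi(x)$ be the first $p$ bits of a uniformly random polynomial of degree less than $\tau$ over $\mathbb F_{2^d}$, evaluated at $x$. Then $S=\tau d$. Horner's rule gives a Boolean circuit, and hence a ReLU network, of size $O(Sd)$. Lemma~\ref{lem:ens}(a) gives $\beta\ge S/d$ with $\gamma=O(\log S)$. For fixed $\eta\in(0,1)$, it also gives $\beta\ge\lfloor\eta S/4\rfloor$ with $\gamma=\eta d+O(\log S)$.
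\end{itemize}

\subsection{The Design Problem}
To obtain exact constants, we consider a sequence of instances with $n,d\to\infty$.

\begin{assumption}\label{as:asy}
The quantities $K,D,|\cY|,\kappa,G$ and a constant $c\in(0,1]$ are fixed, while $\gamma=o(d)$ and $\delta\le n^{-2}$. On the ball $\Theta_n$ of radius $\rho=n^{-1/3}$ around a point $\theta_0$, we have $\|\nabla^2_\theta\ln W_{k,\theta}\|\le G$. Moreover, $H=K^{-1}\sum_kH_k(\theta_0)\succeq c\,\Id$.
\end{assumption}

The last condition requires identifiable coordinates, so for LoRA the redundancy of the matrix factorization is removed first. The risk of a protocol whose server outputs $\hat\theta$ is
\[
\sup_{\theta\in\Theta_n}\E_\theta\Big[\tfrac12(\hat\theta-\theta)^\top H(\hat\theta-\theta)\Big],
\]
where the expectation includes $\phi\sim\mu$. This loss is the second-order term of the excess cross-entropy, averaged over devices.

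A \emph{budget} is a compact convex set $\cB\subset\mathbb R_+^K$ that is closed under decreasing coordinates and contains $cnd\,\bm1$, where $\bm1=(1,\ldots,1)$. Write $J=J_{\theta_0}$ and $\cost_k(a)=n\E_{\theta_0}[a_k(u)\ell_k(x)]$. Theorem~\ref{thm:conv} leads to the convex program
\begin{equation}\label{eq:P1}
\textbf{P1}\qquad\cE(\cB)=\min_{a}\ \tfrac12\tr\big(HJ(a)^{-1}\big)\quad\text{s.t.}\quad\cost(a)\in\cB,
\end{equation}
where a singular $J(a)$ has infinite objective. The constant rule $a^\circ\equiv c$ is feasible and has $J(a^\circ)\succeq c^2n\,\Id$. Also $J(a)\preceq nKH$ for all $a$. Hence $\cE(\cB)=\Theta(1/n)$.

\section{Proposed Method}\label{sec:meth}
This section shows that the value of \textbf{P1} is the optimal risk, and then applies the result to the fading uplink.

\subsection{Emulate and Upload}
Given selection rules $a$, the following protocol uses no downlink. All scores are evaluated at $\theta_0$.
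\begin{enumerate}
\item Device $k$ sends $\sum_i\bar s_k(u_{k,i})$, with each coordinate rounded to an integer.
\item It draws independent bits $\xi_{k,i}$ with means $a_k(u_{k,i})$. It sends these bits and a lossless encoding of each example with $\xi_{k,i}=1$.
\item The server evaluates $\phi$ on the uploaded inputs. Up to the rounding in Step 1, it outputs
\begin{equation}\label{eq:est}
\hat\theta=\theta_0+J(a)^{-1}\sum_{k,i}\zeta_{k,i},\qquad \zeta_{k,i}=\bar s_k(u_{k,i})+\xi_{k,i}\,\tilde s_k\big(u_{k,i},\phi(x_{k,i})\big).
\end{equation}
\end{enumerate}
Emulators appear in offsite-tuning \cite{offsite}. Combining a cheap measurement of all examples with a costly measurement of a few is two-phase sampling \cite{neyman}. The new statement is that no interactive protocol does better.

\begin{thm}\label{thm:risk}
Let Assumptions~\ref{as:reg}--\ref{as:asy} hold, and let $\cB$ be a budget.
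\begin{enumerate}
\item[(a)] Every protocol with $(L_k(\theta))_k\in\cB$ for all $\theta\in\Theta_n$ has risk at least $(1-o(1))\cE(\cB)$. This remains true if each device computes its own head locally and stores it in $o(nd)$ bits.
\item[(b)] Emulate-and-upload attains risk $(1+o(1))\cE(\cB)$ with fixed message lengths $(N_k)_k\in\cB$.
\item[(c)] If the ensemble has $S$ bits and the downlink is raised to $b=S$, the full-data risk $(1+o(1))D/(2Kn)$ is attained with $O(\log n)$ uplink bits per device.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix D.\end{proof}

In particular, a leakage budget and an uplink budget of the same size give the same optimal accuracy. Long messages that mask, mix or perturb the examples offer no first-order advantage over disclosing some examples and summarizing the others through the emulator.

\subsection{Scheduling and Bandwidth Allocation}
\begin{cor}\label{cor:air}
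Let Assumptions~\ref{as:reg}--\ref{as:asy} hold. Fix $B$, $\sigma^2$ and the fading law, and let $T=\Theta(nd)$. The smallest risk attainable in $T$ slots, over all protocols, schedules and bandwidth allocations, is $(1+o(1))\cE(T\cC)$. Emulate-and-upload attains it with an allocation that depends only on the current fading state.
\end{cor}
\begin{proof}See Appendix E.\end{proof}

The analysis in \cite{source} gives more weight to participation in later rounds. It concerns a fixed gradient method with rounds of variable length. Corollary~\ref{cor:air} shows that, in our slotted model, no preference for early or late slots is needed once the algorithm is optimized too.

\section{Case Study: Shared Adapter and Personal Heads}\label{sec:case}
Let $\theta$ consist of an adapter $\theta^{\rm a}$ of dimension $D_{\rm a}$ and $K$ heads $\theta^{\rm t}_k$ of dimension $D_{\rm t}$. Let the inputs be uniform, so that $\ell_k=d$. At $\theta_0$, suppose that $\bar H_k=0$ and $R_k(u)=H_k$ for all $u$. Suppose also that $H_k$ is block diagonal, with an adapter block common to all devices and one block for head $k$. An example is binary logistic regression at $\theta_0=0$, with $z=(z',z'')$ read as a sign vector and logit $\langle\theta^{\rm a},z'\rangle+\langle\theta^{\rm t}_k,z''\rangle$.

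Put $q_k=n\E a_k(u)$. Then $J(a)=\sum_kq_kH_k$, and \textbf{P1} becomes
\begin{equation}\label{eq:case}
\cE(T\cC)=\frac12\min\Big\{\frac{D_{\rm a}}{\sum_kq_k}+\frac{D_{\rm t}}{K}\sum_k\frac1{q_k}\ :\ 0\le q_k\le n,\ \ d\,(q_k)_k\in T\cC\Big\}.
\end{equation}
If the caps $q_k\le n$ are inactive, first-order optimality shows that each slot should maximize $\sum_k\lambda_kr_k(t)$, where
\[
\lambda_k=\frac{D_{\rm a}}{(\sum_jq_j^\star)^2}+\frac{D_{\rm t}}{K(q_k^\star)^2}.
\]
The adapter thus rewards total throughput, while the heads reward fairness.

Now suppose that the fading is exchangeable across devices. By Jensen's inequality, the sum rate in each slot is largest when
\[
B_k(t)=B\,\frac{|h_k(t)|^2}{\sum_j|h_j(t)|^2},\qquad\text{with mean}\qquad C_\Sigma=B\,\E\log\Big(1+\frac{\sum_k|h_k|^2}{B\sigma^2}\Big).
\]
This allocation gives all devices the same mean rate. By convexity and symmetry, $q_k=\min\{n,TC_\Sigma/(Kd)\}$ solves \eqref{eq:case}. The optimal risk is therefore
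\begin{equation}\label{eq:closed}
(1+o(1))\,\frac{D_{\rm a}+KD_{\rm t}}{2\min\{Kn,\ TC_\Sigma/d\}}.
\end{equation}
Full-data accuracy thus requires $(1-o(1))Knd/C_\Sigma$ slots, which is the time needed to upload every raw input. The optimal allocation gives more bandwidth to stronger channels. Equalizing the delays of the scheduled devices, as in \cite{source}, does the opposite.

\section{Conclusion}\label{sec:con}
For incompressible encoders, split FedFT is asymptotically equivalent to emulating the encoder on the devices and uploading a subset of the raw data. This equivalence determines the optimal accuracy under leakage, uplink and latency budgets. It can persist until each device has received almost the whole checkpoint.

The results are worst-case over encoders. We do not claim that any particular trained model is incompressible, and the ensemble attaining the sharp threshold is not explicit. A protocol that beats these bounds on a trained model must, however, exploit a special property of that model. Leakage here is information-theoretic. Encryption can hide the data from a computationally bounded server, but the uplink and latency bounds still apply to it.

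\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proof of Lemma~\ref{lem:ens}}
\emph{Part (a).} Expanding the product gives $M=1+\sum_{A\ne\emptyset}M_A$, where
\[
M_A(\phi)=\E_{\bm u\sim\nu}\prod_{i\in A}\big(f_i(\bm u,\phi(x_i))-1\big).
\]
Fix $A$, put $j=|A|$, and let $q$ be the largest even integer with $qj\le\tau$. Then $qj\ge\tau-2n\ge\tau/2$.

Write $M_A^q$ as an expectation over $q$ independent tuples drawn from $\nu$. For fixed tuples, the product has $qj\le\tau$ factors. Each has mean zero under $\mu$ and magnitude at most $2\kappa$. By $\tau$-wise independence, the product has mean zero unless every input in it occurs at least twice.

In that case, at least $qj/2$ of the positions repeat an input from an earlier tuple, because inputs within a tuple are distinct. There are at most $2^{qj}$ choices of $qj/2$ positions. Given the earlier tuples, spreadness shows that any $l$ specified positions of the next tuple all repeat earlier inputs with probability at most $(\tau|\cY|/\Lambda)^l$. Hence
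\[
\E_\mu M_A^q\le(2\kappa)^{qj}\,2^{qj}\,(\tau|\cY|/\Lambda)^{qj/2}.
\]
Markov's inequality gives
\[
\mu\Big(|M_A|>\Big(\frac{\delta}{2n}\Big)^{j}\Big)\le\Big(\frac{\Lambda_0}{2\Lambda}\Big)^{qj/2}\le\Big(\frac{\Lambda_0}{2\Lambda}\Big)^{\tau/4}.
\]
There are at most $2^n\le2^{\tau/4}$ sets $A$. So, outside an event of probability at most $(\Lambda_0/\Lambda)^{\tau/4}$, we have $|M-1|\le(1+\delta/(2n))^n-1\le\delta$.

\emph{Part (b).} Taking $C_0\ge4$ ensures $S\ge4n$ and $S\ge p$. Call an admissible choice $(m,\nu,f_1,\ldots,f_m)$ a \emph{test}. Apply part (a) with $\tau=S$ and accuracy $\delta/2$. The stated $\Lambda$ is at least $16\Lambda_0$. Hence a uniformly random function $\cX\to\cZ$ has $|M-1|>\delta/2$ on a given test with probability at most $2^{-S}$. We then say that it fails the test.

For each $m$, a test is described by at most $\Delta=|\cU|^n(1+n2^p)$ numbers in $[0,2\kappa]$. If two tests differ by at most $\eta$ in each number, then for every $\phi$ their values of $M$ differ by at most
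\[
|\cU|^n\eta(2\kappa)^n+n\eta(2\kappa)^{n-1}\le2\eta(2\kappa|\cU|)^n.
\]
Take $\eta=\delta/(4(2\kappa|\cU|)^n)$, so that this difference is at most $\delta/2$. Choose one test from each grid cube of side $\eta$ that contains a test. This gives at most $N=n(2\kappa/\eta+1)^\Delta$ representatives.

Draw $2^{S-p}$ independent uniformly random functions $\psi_j:\cX\to\cZ$, and put $N_0=\lceil\log N\rceil+2$. The probability that at least $N_0$ of them fail a given representative is at most
\[
\binom{2^{S-p}}{N_0}2^{-SN_0}\le\frac1{N_0!}<\frac1N .
\]
So the functions can be fixed such that, for every test, fewer than $N_0$ of them have $|M-1|>\delta$.

Let the checkpoint be a uniform pair $(j,v)$ with $v\in\cZ$, and set $\phi(x)=\psi_j(x)\oplus v$. Each $\phi(x)$ is exactly uniform. Shifting the argument $z$ by $v$ maps tests to tests, so every test has $\mu(|M-1|>\delta)\le N_02^{p-S}$. Finally, $\log N_0=O(n\log|\cU|+p+\log(\kappa/\delta))$. \hfill$\square$

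\subsection{Proof of Theorem~\ref{thm:conv}}
We divide each dataset into exposed and unexposed examples. The exposed ones are charged to the leakage. The unexposed ones are shown to contribute no more than their emulator information.

Fix $\theta$. We carry out all constructions for fixed $\omega$, and average the resulting bounds over $\omega$. In Steps 1--3 we also fix a device $k$ and write $\bm u=\bm u_k$.

\emph{Step 1: Exposed examples.} For each exchange $\pi_k$, define a measure on $\cU^n$ by
\[
\alpha_{\pi_k}(\bm u)=Q_k(\pi_k|\bm u)\prod_{i=1}^n\bar P_{k,\theta}(u_i).
\]
It does not depend on $\phi$. Given $\phi$, the server and the other devices form a single party whose inputs are independent of $\bm u$. Therefore
\[
\Pr(\phi,\pi_k,\bm u)=\mu(\phi)\,Q_{-k}(\pi_k|\phi)\,\alpha_{\pi_k}(\bm u)\prod_iw_k(u_i,\phi(x_i)).
\]
Here $Q_{-k}\le1$ is the probability that this party sends the downlink in $\pi_k$ when it is given the replies in $\pi_k$. With \eqref{eq:rect}, this yields
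\begin{equation}\label{eq:dom}
\Pr(\phi,\pi_k,\bm u)\le\kappa^n\mu(\phi)\alpha_{\pi_k}(\bm u),\qquad\sum_{\pi_k}\alpha_{\pi_k}(\cU^n)\le2^b .
\end{equation}

We partition the support of $\alpha=\alpha_{\pi_k}$ into cells, each with an \emph{exposed set} $I\subseteq\{1,\ldots,n\}$. Every dataset with a repeated input forms its own cell, in which all indices are exposed. The true dataset is of this kind with probability at most $n^22^{-d_0}\le\delta$.

The other datasets are partitioned greedily, as in \cite{gpw}. While the set $\mathcal D$ of unassigned datasets is nonempty, choose a largest $I$ for which some $\bm v$ satisfies
\begin{equation}\label{eq:heavy}
\alpha\big(\mathcal D\cap\{\bm u_I=\bm v\}\big)\ge\Lambda^{-|I|}\alpha(\mathcal D).
\end{equation}
The empty set always qualifies, and ties are broken lexicographically. Remove $\mathcal D\cap\{\bm u_I=\bm v\}$ as a cell, with label $(I,\bm v)$. Under $\alpha$ conditioned on this cell, the law $\nu$ of the unexposed examples is $\Lambda$-spread. Indeed, a violation on an index set $A$ would make $I\cup A$ satisfy \eqref{eq:heavy}.

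Let $C_k$ be the cell containing the true dataset, and let $I_k$ be its exposed set. Define
\begin{equation}\label{eq:a}
a_k(u)=\frac1n\sum_{i=1}^n\Pr(i\in I_k\mid u_{k,i}=u),
\end{equation}
with $a_k(u)=0$ if $u$ has probability zero. Then $\E\sum_{i\in I_k}g(u_{k,i})=n\E[a_k(u)g(u)]$ for every function $g$.

\emph{Step 2: Exposed examples are leaked.} For each $m\ge1$, list the labels of the first $\beta\Lambda^m$ greedy cells with $|I|=m$, or of all such cells if there are fewer. Each of them removes at least a fraction $\Lambda^{-m}$ of the remaining mass. So the unlisted greedy cells with $|I|=m$ have total mass at most $e^{-\beta}\alpha(\cU^n)$. By \eqref{eq:dom} and Assumption~\ref{as:inc}, $C_k$ is an unlisted greedy cell with $I_k\ne\emptyset$ with probability at most $n\kappa^n2^be^{-\beta}\le\delta$. Call the outcome \emph{exceptional} if this happens or if an input repeats. Its probability is at most $2\delta$.

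Define
\[
\Phi(\bm x,\pi_k)=\frac12+\sum_{\text{listed }(I,\bm v)}\frac{1}{2\beta(2\Lambda)^{|I|}}\cdot\frac{\mathbb I\{\bm x_I\text{ equals the inputs of }\bm v\}}{\prod_{i\in I}P_k(x_i)}.
\]
If $\bm x'\sim P_k^n$ is independent of $\pi_k$, then $\E\Phi(\bm x',\pi_k)\le\frac12+\sum_{m\ge1}2^{-m-1}\le1$. Given $(\phi,\omega)$, the true inputs have law $P_k^n$. The variational inequality $D_{\rm KL}(P\|Q)\ge\E_P\log\Phi-\log\E_Q\Phi$, applied to the conditional joint law and the product of its marginals, therefore gives
\[
L_k\ge\E\log\Phi(\bm x_k,\pi_k).
\]
On a non-exceptional outcome, keep only the term of $\Phi$ belonging to $C_k$, or the constant term if $I_k=\emptyset$. This shows
\[
\log\Phi\ge\sum_{i\in I_k}\big(\ell_k(x_i)-\gamma\big)-1 .
\]
On an exceptional outcome, the same bound holds after subtracting $nd$ from its right side, because $\Phi\ge1/2$ and $\ell_k\le d$. Taking expectations proves \eqref{eq:leak}.

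\emph{Step 3: Unexposed encoder outputs look fresh.} Let $V=(\phi,\omega,\pi,C_1,\ldots,C_K)$. By \eqref{eq:rect}, the $K$ datasets are conditionally independent given $V$. The exposed examples are determined by $V$. The conditional law of the unexposed examples of device $k$ is proportional to
\begin{equation}\label{eq:post}
\nu(\bm u_{I_k^c})\prod_{i\notin I_k}w_k(u_i,\phi(x_i)).
\end{equation}

Let $g_i(\bm u,z)$ be functions that may depend on $(\omega,\pi_k,C_k)$ and satisfy
\begin{equation}\label{eq:cent}
|g_i|\le1,\qquad\sum_zw_k(u_i,z)g_i(\bm u,z)=0\quad\text{for every }\bm u .
\end{equation}
Put $\hat g_i=\mathbb I\{i\notin I_k\}\,g_i(\bm u,\phi(x_i))$. We claim that
\begin{equation}\label{eq:fresh}
\E\big|\E[\hat g_i\mid V]\big|\le6\delta,\qquad\E\big|\E[\hat g_i\hat g_j\mid V]\big|\le12\delta\quad(i\ne j).
\end{equation}

Only cells in which the indices concerned are unexposed contribute. On such a cell, $\bm u$ is determined by its unexposed part, and both $w_k$ and $w_k(1+g_i)$ are weights. For $A\subseteq\{i,j\}$, let $M^A$ be the quantity of Definition~\ref{def:inc} for the law $\nu$, with weight $w_k(u_l,z)(1+g_l(\bm u,z))$ at each $l\in A$ and weight $w_k(u_l,z)$ at every other unexposed index $l$. By \eqref{eq:post},
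\[
\E[\hat g_i\mid V]=\frac{M^{\{i\}}-M^\emptyset}{M^\emptyset},\qquad
\E[\hat g_i\hat g_j\mid V]=\frac{M^{\{i,j\}}-M^{\{i\}}-M^{\{j\}}+M^\emptyset}{M^\emptyset}.
\]
For fixed $(\pi_k,C_k)$, the test defining $M^A$ does not depend on $\phi$. Incompressibility and \eqref{eq:dom} thus give
\[
\Pr(|M^A-1|>\delta)\le\sum_{\pi_k}\sum_{C}\kappa^n\alpha_{\pi_k}(C)\,2^{-\beta}\le\kappa^n2^{b-\beta}\le\delta .
\]
So the first ratio has magnitude at most $2\delta/(1-\delta)\le4\delta$ except with probability $2\delta$. The second has magnitude at most $8\delta$ except with probability $4\delta$. Both always have magnitude at most one. This proves \eqref{eq:fresh}.

\emph{Step 4: Fisher information.} Fix a unit vector $e$, and put $\Gamma_k=\sum_ie^\top s_k(u_{k,i},\phi(x_{k,i}))$. The protocol does not depend on the unknown $\theta$. Hence the score of the server's view in direction $e$ is $\E[\sum_k\Gamma_k\mid\phi,\omega,\pi]$. Given $\phi$, the scores of the examples are independent and centered, so $\Var(\sum_k\Gamma_k)=n\sum_ke^\top H_ke$. Jensen's inequality, the law of total variance and the conditional independence in Step 3 give
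\begin{equation}\label{eq:tv}
e^\top Fe\le\Var\Big(\E\Big[\sum_k\Gamma_k\Bigm|V\Big]\Big)=\sum_k\Big(n\,e^\top H_ke-\E\Var(\Gamma_k\mid V)\Big).
\end{equation}

Fix $k$ and define
\[
Z_i=\mathbb I\{i\notin I_k\}\,e^\top\tilde s_k(u_i,\phi(x_i)),\qquad v_i=\mathbb I\{i\notin I_k\}\,e^\top R_k(u_i)e,\qquad \tilde\Gamma=\sum_iZ_i,\qquad\bar\Gamma=\sum_{i\notin I_k}e^\top\bar s_k(u_i).
\]
The difference $\Gamma_k-\bar\Gamma-\tilde\Gamma$ is determined by $V$. Write $\E_V$ for conditional expectation given $V$. Dropping the nonnegative term $\Var(\bar\Gamma\mid V)$, we obtain
\begin{align*}
\Var(\Gamma_k\mid V)\ge{}&\E_V\sum_iv_i+\sum_i\E_V[Z_i^2-v_i]+\sum_{i\ne j}\E_V[Z_iZ_j]\\
&-(\E_V\tilde\Gamma)^2+2\sum_i\E_V[\bar\Gamma Z_i]-2\,\E_V\bar\Gamma\;\E_V\tilde\Gamma .
\end{align*}
The variables $Z_i$, $Z_i^2-v_i$ and $\bar\Gamma Z_i$ are centered in the sense of \eqref{eq:cent}. Their magnitudes are at most $2G$, $4G^2$ and $2nG^2$, respectively. In particular, \eqref{eq:fresh} gives $\E|\E_V\tilde\Gamma|\le12nG\delta$. Also $|\tilde\Gamma|\le2nG$ and $|\bar\Gamma|\le nG$.

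By \eqref{eq:fresh}, the expected magnitudes of the last five terms are therefore at most $24$, $48$, $24$, $24$ and $24$ times $n^2G^2\delta$. With \eqref{eq:a}, this shows
\[
\E\Var(\Gamma_k\mid V)\ge n\,e^\top\E\big[(1-a_k(u))R_k(u)\big]e-144n^2G^2\delta .
\]
Substituting into \eqref{eq:tv} and using \eqref{eq:split} proves \eqref{eq:fisher}, since $a$ does not depend on $e$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:dp}}
Normalize a nonzero $\alpha=\alpha_{\pi_k}$ to a probability measure. By privacy, the conditional law of $u_i$ given the other examples is at most $e^\varepsilon\bar P_{k,\theta}$ pointwise. So each value of $x_i$ has conditional probability at most $1/(4\Lambda)$. This has two consequences. First, $\alpha(\bm u_I=\bm v)\le(4\Lambda)^{-|I|}$ for all $I$ and $\bm v$. Second, the datasets with a repeated input have mass at most $n^2/(4\Lambda)\le1/2$.

At the first greedy step we thus have $\alpha(\mathcal D)\ge1/2$, so no nonempty $I$ satisfies \eqref{eq:heavy}. All datasets with distinct inputs then form a single cell with $I=\emptyset$. Hence $\E a_k(u)\le\delta$. The claim follows from \eqref{eq:fisher} and $R_k\preceq G^2\Id$. \hfill$\square$

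\subsection{Proof of Theorem~\ref{thm:risk}}
Fix $\eta\in(0,1/4)$. Implied constants may depend on $\eta$. On $\Theta_n$, the derivative bounds give $W_{k,\theta}/W_{k,\theta_0}=1+O(\rho)$ and $\bar W_{k,\theta}/\bar W_{k,\theta_0}=1+O(\rho)$. They also show that $s_k$, $\bar s_k$ and $R_k$ vary by $O(\rho)$. All these estimates are uniform in $(u,z)$.

\emph{Part (a).} Locally computed heads can be appended to the transcript, which raises each $L_k$ by $o(nd)$. So we may assume that the server outputs $\hat\theta$, and that the leakage vector is within $o(nd)$ of $\cB$.

Rescale a fixed smooth prior on the unit ball, vanishing at the boundary and with finite Fisher information, to a prior $\lambda$ on $\Theta_n$. Its information matrix $J_\lambda$ has norm $O(\rho^{-2})=o(n)$. The van Trees inequality \cite{gill} states that, for $\theta\sim\lambda$ and every estimator,
\[
\E\big[(\hat\theta-\theta)(\hat\theta-\theta)^\top\big]\succeq\Big(\int F\,{\rm d}\lambda+J_\lambda\Big)^{-1}.
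\]

Let $a^\theta$ be the rules given by Theorem~\ref{thm:conv}. They are measurable in $\theta$, because the partition is determined by finitely many comparisons of continuous functions. Put $\bar a=\int a^\theta{\rm d}\lambda$. Since $J$ is affine in $a$, \eqref{eq:fisher} and the estimates above give
\[
\int F\,{\rm d}\lambda+J_\lambda\preceq J(\bar a)+o(n)\Id .
\]
By \eqref{eq:leak},
\[
\cost_k(a^\theta)\le L_k(\theta)+n\gamma+1+2\delta nd+O(\rho nd)=L_k(\theta)+o(nd).
\]
By convexity, $\cost(\bar a)\le\bar L+o(nd)\bm1$ for some $\bar L\in\cB$.

Set $a'=(1-2\eta)\bar a+\eta a^\circ$. For large $n$, we have $\cost(a')\le(1-2\eta)\bar L+2\eta cnd\,\bm1$, so $a'$ is feasible for \textbf{P1}. Moreover,
\[
J(a')\succeq(1-2\eta)J(\bar a)+\eta c^2n\,\Id\succeq(1-2\eta)\Big(\int F\,{\rm d}\lambda+J_\lambda\Big).
\]
The risk is therefore at least $(1-2\eta)\frac12\tr(HJ(a')^{-1})\ge(1-2\eta)\cE(\cB)$. Since $\eta$ is arbitrary, (a) follows.

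\emph{Part (b).} Let $a^\star$ solve \textbf{P1}. Use $a=(1-3\eta)a^\star+\eta a^\circ$ and $N_k=\lfloor\cost_k(a)+\eta cnd\rfloor$. Then
\begin{equation}\label{eq:slack}
J(a)\succeq(1-3\eta)J(a^\star)+\eta c^2n\,\Id,\qquad(N_k+\eta cnd)_k\in\cB .
\end{equation}

We first compare averages given $\phi$ with unconditional averages. For $g:\cU\times\cZ\to[0,1]$, the function $1+w_kg-2^{-p}\sum_zw_kg$ is a weight. The law $\bar P_{k,\theta}$ is $\Lambda$-spread, because $\Lambda\le2^{d_0}$. Definition~\ref{def:inc} with $m=1$ gives
\begin{equation}\label{eq:self}
\mu\Big(\big|\E_\theta[g(u,\phi(x))\mid\phi]-\E_\theta g\big|>\delta\Big)\le2^{-\beta}\le\delta/n=o(1/n).
\end{equation}

Since $\sum_x2^{-\ell_k(x)}\le2$, there is a prefix code with lengths at most $\ell_k(x)+2$. So device $k$ needs at most $\sum_i\xi_{k,i}\ell_k(x_{k,i})+O(n)$ bits. Apply \eqref{eq:self} to $g=a_k\ell_k/d$, and then Hoeffding's inequality given $\phi$. The length exceeds $N_k-1$ with probability $o(1/n)$, uniformly on $\Theta_n$. In that case the device signals failure with one reserved bit, and the server outputs $\theta_0$. Failures add $o(1/n)$ to the risk. Rounding changes \eqref{eq:est} by only $O(1/n)$.

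It remains to analyze \eqref{eq:est}. At $\theta_0$, the residual $\tilde s_k$ is centered given $u$ and the selection bit. Hence
\[
\E\zeta_{k,i}=0,\qquad\sum_{k,i}\E[\zeta_{k,i}\zeta_{k,i}^\top]=\sum_{k,i}\E[\zeta_{k,i}s_{k,i}^\top]=J(a),
\]
where $s_{k,i}$ is the score of example $(k,i)$. Taylor expansion gives, for $\theta\in\Theta_n$,
\[
\sum_{k,i}\E_\theta\zeta_{k,i}=J(a)(\theta-\theta_0)+O(n\rho^2),\qquad\sum_{k,i}\E_\theta[\zeta_{k,i}\zeta_{k,i}^\top]=J(a)+O(n\rho).
\]
Apply \eqref{eq:self} to the coordinates of $\bar s_k+a_k\tilde s_k$, rescaled to $[0,1]$. Since $\|J(a)^{-1}\|=O(1/n)$, the bias of \eqref{eq:est} given $\phi$ is $O(\rho^2+\delta)$ outside an event of probability $o(1/n)$. It is always $O(1)$, so its mean square is $o(1/n)$.

Given $\phi$, the $\zeta_{k,i}$ are independent. The expected conditional covariance of \eqref{eq:est} is thus at most $J(a)^{-1}+o(1/n)\Id$. By \eqref{eq:slack}, the risk is at most $\cE(\cB)/(1-3\eta)+o(1/n)$. Letting $\eta\to0$ sufficiently slowly proves (b).

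\emph{Part (c).} The server sends the checkpoint. Each device returns the rounded sum of its full scores at $\theta_0$, which takes $O(\log n)$ bits. The server can then compute \eqref{eq:est} with $a\equiv1$ and $J(a)=nKH$. The calculation above gives risk $D/(2Kn)+o(1/n)$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:air}}
Equal bandwidths give every device a positive mean rate. Since $T=\Theta(nd)$, the set $T\cC$ is a budget, after decreasing $c$ if necessary.

For the converse, apply \eqref{eq:rect} to each prefix of the transcript. Given $\phi$, $\omega$ and that prefix, the next message is independent of $\bm u_k$ unless device $k$ sends it. The chain rule therefore gives
\[
L_k\le\mathsf I(\bm u_k;\pi\mid\phi,\omega)\le\sum_{t=1}^T\E r_k(t).
\]
The stationary allocation $\bar B_k(\bm h)=T^{-1}\sum_t\E[B_k(t)\mid\bm h(t)=\bm h]$ is feasible. By concavity, its mean rates dominate $T^{-1}\sum_t\E r_k(t)$. Thus $(L_k(\theta))_k\in T\cC$ for every $\theta$, and Theorem~\ref{thm:risk}(a) applies.

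For achievability, \eqref{eq:slack} provides a stationary allocation with $T\E r_k\ge N_k+\eta cnd/2$ for all $k$. Its rates are i.i.d.\ over slots and have uniformly bounded second moments. By Chebyshev's inequality, all messages are delivered except with probability $O(T/(nd)^2)=o(1/n)$. If delivery fails, the server outputs $\theta_0$, which adds $o(1/n)$ to the risk. Letting $\eta\to0$ sufficiently slowly completes the proof. \hfill$\square$

\end{document}
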